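# Kernel regression utilizing regression functions of heterogeneous populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** External studies often release a fitted regression function but no records, and their populations differ from the population of interest. We determine what $K$ such functions are worth when the response lies in $[-1,1]$ and each external conditional distribution is an exponential tilt of the internal one, with distinct nonzero tilts $\gamma_1,\dots,\gamma_K$ in a fixed interval. The tilts multiply: in the worst case, the noise level left in the internal data is of order $r=|\gamma_1\cdots\gamma_K|/(2^KK!)$, and it is asymptotic to $r$ as $K\to\infty$. With known tilts, exact external functions, and a covariate density bounded above and below, the minimax integrated squared error for an $s$-Hölder function of $p$ covariates is of order $\min\{r^2,(r^2/n)^{2s/(2s+p)}\}$, uniformly in $K$. If the response is nondegenerate, unknown tilts and uniform errors $\varepsilon$ in the external functions add at most a multiple of $\Lambda^2(\varepsilon^2+1/n)$, where $\Lambda$ is an interpolation constant of the tilts. For well-separated tilts and $\varepsilon\le n^{-1/2}$, of the order of $\log n/\log\log n$ populations are necessary and sufficient for the rate $n^{-1+o(1)}$.

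**Keywords:** Constructed response; control variates; data integration; exponential tilt; minimax rate; summary information

## 1. Introduction

An analysis of a sample from the population of interest, the internal dataset, can often draw on earlier and much larger studies. Those studies were run on other populations, and frequently all that remains of each is a prediction rule. We consider the estimation of the internal regression function of a response $Y$ on a $p$-dimensional covariate $U$,

$$\mu(u)=E(Y\mid U=u),\tag{1}$$

from $n$ internal observations and the regression functions of $K$ external populations.

Dai and Shao (2023) used external information as a constraint on kernel regression when the populations are the same, in the line of Qin (2000) and Chatterjee et al. (2016). Dai and Shao (2024) let the populations differ. In their semi-parametric model, the external conditional distribution of $Y$ is the internal one tilted by $e^{\gamma y}$. They undo the tilt by reweighting the external records, and they suggest extending the method to several external datasets. This leads to a question that we have not found in the literature: if several tilted populations release only their regression functions, how much is learned about $\mu$?

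Each external function is biased for $\mu$, so one might expect the closest population to determine the gain. We show that, for $|Y|\le1$ and distinct nonzero tilts in a fixed interval, the gain is determined by

$$r=\frac{|\gamma_1\gamma_2\cdots\gamma_K|}{2^K\,K!}.\tag{2}$$

In Section 2 we construct responses that have regression function $\mu$ but less noise, and we apply kernel regression to them. In Section 3 we give a version that remains stable when $K$ grows. Section 4 shows that the noise can be reduced to $\{1+O(1/K)\}r$, that the constant 1 is sharp, and that $r$ determines the minimax risk when the tilts and external functions are known. It also bounds the cost of estimating them. Section 5 gives an example and Section 6 discusses limitations. Proofs are in the Appendix.

Several ingredients are known. Tilt models have been combined with aggregate external data for semi-parametric inference (Cheng et al., 2023), and external predictions have been used as moment conditions in logistic regression (Dai & Shao, 2026). Our constructed responses are control variates (Glynn & Szechtman, 2002), and the estimator in Section 2 is a local method of moments estimator (Lewbel, 2007). What is new is the size of the gain and its optimality.

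The closest minimax theory is that of Cai and Pu (2024), where an external regression function differs from $\mu$ by a polynomial plus a remainder. There, the rate $n^{-2s/(2s+p)}$ improves only if the remainder is $o(n^{-s/(2s+p)})$ in $L_1$. Under the tilt model, the rate can improve even when no tilt is small (Corollary 4.1). On the analytic side, the first $K$ moments of a distribution on $[-1,1]$ determine the next one to within $\pm2^{-K}$ (Karlin & Studden, 1966). This is the limit of our problem when all tilts merge at zero. For separated tilts, one must interpolate the logarithmic derivative of a Laplace transform, whose complex poles are the main difficulty.

## 2. Kernel estimation with constructed responses

### 2.1. Control variates from tilted populations

The internal observations $(Y_i,U_i)$, $i=1,\dots,n$, are independent and identically distributed. Let $Q_u$ be the internal conditional distribution of $Y$ given $U=u$. We assume that in the $k$th external population this distribution is

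$$e^{\gamma_ky}Q_u(dy)\Big/\int e^{\gamma_kz}Q_u(dz).\tag{3}$$

This is the model of Dai and Shao (2024, Section 2.3), with one tilt for each population. It does not restrict the external covariate distributions.

For a distribution $Q$ on $[-1,1]$, define

$$h_Q(t)=\frac{\int ye^{ty}\,dQ}{\int e^{ty}\,dQ},\qquad \phi_{Q,k}(y)=\{y-h_Q(\gamma_k)\}e^{\gamma_ky},\qquad \phi_Q=(\phi_{Q,1},\dots,\phi_{Q,K})^\top.$$

The $k$th external regression function is $h_k(u)=h_{Q_u}(\gamma_k)$. The vector $\phi(y,u)=\phi_{Q_u}(y)$ depends only on the tilts and the $h_k$'s, and in the internal population

$$E\{\phi(Y,U)\mid U\}=0.\tag{4}$$

Thus $Y-c(U)^\top\phi(Y,U)$ has regression function $\mu$ for every $c(\cdot)$. The smallest conditional variance obtainable in this way is $\sigma^2(Q_u)$, where

$$\sigma^2(Q)=\min_{c}\operatorname{Var}_Q\{Y-c^\top\phi_Q(Y)\}.\tag{5}$$

### 2.2. Estimated tilts and external functions

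Each external study releases an estimate $\hat h_k$ with values in $[-1,1]$. It is independent of the internal data, and we treat it as fixed. Given a bound $\Gamma$ on the tilts, (4) suggests the convex criterion

$$\hat\gamma_k=\arg\min_{|t|\le\Gamma}\sum_i\exp[t\{Y_i-\hat h_k(U_i)\}],\tag{6}$$

which needs no smoothing.

Let $\hat\phi(y,u)$ have components $\{y-\hat h_k(u)\}e^{\hat\gamma_ky}$, and let $\kappa_b(u)=b^{-p}\kappa(u/b)$ for a kernel $\kappa$ and bandwidth $b$. For a fixed $u$, regress $Y_i$ on $\hat\phi(Y_i,U_i)$ and an intercept, with weights $\kappa_b(u-U_i)$. If $\hat c$ is the slope vector, the intercept is

$$\hat\mu(u)=\sum_i\{Y_i-\hat c^\top\hat\phi(Y_i,U_i)\}\kappa_b(u-U_i)\Big/\sum_i\kappa_b(u-U_i).\tag{7}$$

## 3. Constrained construction with many populations

When $K$ is large or the tilts are small, the components of $\phi$ are nearly collinear, and we constrain their coefficients. The relevant scale is the Lebesgue constant at zero for polynomial interpolation at the tilts,

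$$\Lambda=\sum_{k=1}^K\prod_{j\ne k}\frac{|\gamma_j|}{|\gamma_j-\gamma_k|}.$$

Compute (6) from the first half of the internal data. For each $u$, let $\hat\rho(u)$ be the value, and $(\hat c(u),\hat d(u))$ the solution of smallest norm, of the convex problem

$$\min_{\|c\|_1\le A,\ d}\ \max_{|y|\le1}\,|y-c^\top\hat\phi(y,u)-d|,\tag{8}$$

where $A$ is a tuning constant. On the second half, construct the responses $\hat Y_i=Y_i-\hat c(U_i)^\top\hat\phi(Y_i,U_i)$.

Divide the covariate range $[0,1]^p$ into $J^p$ equal cubes. In each cube, fit a polynomial of degree $\ell$ to the $\hat Y_i$'s by least squares, using zero if the fit is not unique. The estimator $\tilde\mu(u)$ is the fitted value, truncated to the interval $\hat d(u)\pm\hat\rho(u)$. We use polynomials because the part of the error of a kernel average that comes from the random design does not shrink with the noise.

## 4. Noise level and asymptotic properties

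The first result, on which the efficiency statements rest, evaluates the noise that remains.

**Theorem 4.1.** *Assume the following condition.*

*(A1) $|Y|\le1$, and $\gamma_1,\dots,\gamma_K$ are distinct, nonzero, and in $[-\Gamma,\Gamma]$, where $\Gamma\ge1$.*

*Then there is a constant $C_1$, depending only on $\Gamma$, for which (i) and (ii) hold for every $K\ge1$.*

*(i) For every distribution $Q$ on $[-1,1]$, there are $c$ and $d$ with $\|c\|_1\le C_1\Lambda$ and*
$$\max_{|y|\le1}|y-c^\top\phi_Q(y)-d|\le(1+C_1/K)\,r.$$

*(ii) There are distributions $P_+$ and $P_-$ on $[-1,1]$ with $h_{P_+}(\gamma_k)=h_{P_-}(\gamma_k)$ for all $k$, whose means differ by $2\Delta$, where*
$$\Delta\ge\max(C_1^{-1},\,1-C_1K^{-1/2})\,r.$$
*They can be chosen so that $(P_++P_-)/2$ has variance at least $2/5$.*

*(iii) If $Q$ is fixed and has a density $q$ bounded away from zero on $[-1,1]$, then, as $K\to\infty$, uniformly over tilts satisfying (A1),*
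$$\frac{\sigma^2(Q)}{r^2}\to\frac\pi4\exp\left\{\frac1\pi\int_{-1}^1\frac{\log q(y)}{\sqrt{1-y^2}}\,dy\right\}.$$

Every distribution with the same $K$ tilted means as $Q$ integrates $\phi_Q$ to zero. By (i), its mean is within $(1+C_1/K)r$ of $d$. Hence the external functions alone locate $\mu(u)$ to within about $r$, and (ii) shows that they can do no better.

The same number is the worst-case noise level. Part (i) gives $\sigma(Q)\le(1+C_1/K)r$. For $Q=(P_++P_-)/2$, the variance between the two components gives $\sigma(Q)\ge\Delta$. Therefore $\sup_Q\sigma(Q)/r\to1$. Part (iii) shows that this order is also typical. For the uniform distribution, $\sigma^2(Q)\sim\pi r^2/8$.

The next result shows that the tilts are estimated at the parametric rate, with no dependence on $K$.

**Theorem 4.2.** *Assume (3), (A1), and the following conditions.*

*(A2) $|\hat h_k(u)-h_k(u)|\le\varepsilon$ for all $k$ and all $u$ in the range of $U$.*

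*(A3) $E\{\operatorname{Var}(Y\mid U)\}\ge v_0>0$.*

*Then $E\max_k(\hat\gamma_k-\gamma_k)^2\le C(\varepsilon^2+1/n)$, where $C$ depends only on $\Gamma$ and $v_0$.*

We now consider (7) with the populations, and hence $K$, fixed.

**Theorem 4.3.** *Assume (3), (A1)–(A3), and the following conditions at a point $u$.*

*(B1) The function $\mu$ and the density $f$ of $U$ are twice continuously differentiable near $u$, and $f(u)>0$. The map $u'\mapsto Q_{u'}$ is weakly continuous at $u$, and $Q_u$ has infinite support.*

*(B2) The kernel $\kappa$ is a bounded symmetric density with compact support. Also $nb^p\to\infty$, $nb^{p+4}\to c_0\in[0,\infty)$, and $nb^p\varepsilon^2\to0$.*

*Then*
$$\sqrt{nb^p}\{\hat\mu(u)-\mu(u)\}\xrightarrow{d}N\left(c_0^{1/2}\beta(u),\ \frac{\sigma^2(Q_u)}{f(u)}\int\kappa^2\right),$$
*where $\beta(u)=\int\kappa(v)\{\tfrac12v^\top\nabla^2\mu(u)v+v^\top\nabla\log f(u)\,\nabla\mu(u)^\top v\}\,dv$.*

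The bias is that of the standard kernel estimator. In the variance, $\operatorname{Var}(Y\mid U=u)$ is replaced by $\sigma^2(Q_u)\le(1+C_1/K)^2r^2$.

The last theorem shows that no other use of the external functions gives a better order when the tilts are known. Fix $s,L>0$, $f^*\ge1$ and $v_0\le1/5$, and let $\ell$ be the largest integer below $s$. Consider all populations and released functions satisfying (3), (A1)–(A3), and the following conditions.

(C1) $U$ has a density on $[0,1]^p$ with values in $[1/f^*,f^*]$.

(C2) The partial derivatives of $\mu$ of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

No other feature of $Q_u$ is assumed to be smooth in $u$. We use the integrated squared error on $[0,1]^p$ as the loss. Let $\mathcal R_n^0$ be the minimax risk when the tilt vector $\gamma$ is known and $\varepsilon=0$. Let $\mathcal R_n$ be the minimax risk when $\varepsilon\ge0$ is given and the tilt vector $\gamma'$ is only known to satisfy $r(\gamma')\le2r$ and $\Lambda(\gamma')\le2\Lambda$. Here $r=r(\gamma)$ and $\Lambda=\Lambda(\gamma)$.

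**Theorem 4.4.** *Let $\gamma$ satisfy (A1), let $n\ge2$, and put*
$$\rho_n=\min\{r^2,\ (r^2/n)^{2s/(2s+p)}\}.$$
*There is a constant $C$, depending only on $(\Gamma,s,L,p,f^*,v_0)$, such that:*

*(i) $C^{-1}\rho_n\le\mathcal R_n^0\le C\rho_n$;*

*(ii) if $\max_k|\gamma_k|\le\Gamma/2$, then*
$$C^{-1}\Big\{\rho_n+\min\Big(\frac1n,\ \min_k\frac{\gamma_k^2}{K^2}\Big)\Big\}\le\mathcal R_n\le C\Big\{\rho_n+\Lambda^2\Big(\varepsilon^2+\frac1n\Big)\Big\}.$$

*The upper bounds are attained by $\tilde\mu$ with $A=2C_1\Lambda$ and $J=\lceil\min\{n^{1/p},(n/r^2)^{1/(2s+p)}\}\rceil$, using the true tilts in (i).*

When $r\ge n^{-s/p}$, part (i) says that the external functions turn $n$ internal observations into $n/r^2$. For smaller $r$, the internal data no longer improve on the order given by the external functions alone.

**Corollary 4.1.** *In Theorem 4.4(ii), let $\varepsilon\le n^{-1/2}$.*

*(i) If $K$ is fixed and $\gamma_k=kg/K$ with $n^{-1/2}\le g\le\Gamma/2$, then*
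$$\mathcal R_n\asymp\min\{g^{2K},(g^{2K}/n)^{2s/(2s+p)}\}+1/n.$$

*(ii) Suppose that the points $0,\gamma_1,\dots,\gamma_K$ are at least $c_1/K$ apart for a fixed $c_1>0$, and that $K\log K/\log n\to\alpha\in[0,\infty)$. Then*
$$\frac{-\log\mathcal R_n}{\log n}\to\min\left[1,\ \max\left\{2\alpha,\ \frac{2s(1+2\alpha)}{2s+p}\right\}\right].$$
*The limit equals 1 if and only if $\alpha\ge\min\{1/2,\,p/(4s)\}$.*

In (i), $K$ populations with heterogeneity $g$ are as good as one with heterogeneity $g^K$. Part (ii) allows all tilts to lie on one side of zero and to stay away from it.

## 5. A numerical illustration

The simulations of Dai and Shao (2024) use a conditionally normal response with variance 1 and include the tilt $1/2$. Such a response is outside (A1), but (5) is still defined and has a closed form.

For a standard normal error $\xi$, the $k$th control variate is proportional to $\partial_te^{t\xi-t^2/2}$ at $t=\gamma_k$. It follows that $\sigma^2=1-\mathbf 1^\top G^{-1}\mathbf 1$, where $G_{jk}=(1+\gamma_j\gamma_k)e^{\gamma_j\gamma_k}$. The values below come from this formula and are not simulated.

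| Tilts | none | $1/2$ | $\pm1/2$ | $\pm1/2,\ \pm1$ |
|---|---|---|---|---|
| $\sigma^2$ | 1 | 0.377 | 0.086 | 0.011 |

In this example every external regression function is at least half a standard deviation away from $\mu$.

## 6. Discussion

If the external studies measure only a sub-vector $X$ of $U$, and (3) holds with $X$ in place of $U$, our results apply to $E(Y\mid X)$. Its estimate can then enter the constraint of Dai and Shao (2024, Section 3) without any external records.

The results have limitations. They require a bounded response and an exact model (3). The constant $C_1$ comes from a compactness argument and is not explicit. The tuning of $\tilde\mu$ uses $s$ and the orders of $r$ and $\Lambda$. Finally, we do not know whether the term $\Lambda^2\varepsilon^2$, or the factor $\Lambda^2$ multiplying $1/n$, is necessary in Theorem 4.4(ii).

## Appendix

Until the end of the proof of Theorem 4.1, constants $C$ and $O(\cdot)$ terms depend only on $\Gamma$, unless stated otherwise. Measures are finite signed measures on $[-1,1]$. We write $\|\nu\|$ for the total variation norm and $\hat\nu(z)=\int e^{zy}d\nu$. Let $T_j$ be the Chebyshev polynomials, and put

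$$m=K+1,\quad a=\frac1{2^KK!},\quad \Pi(t)=\prod_k(t-\gamma_k),\quad \bar\gamma=\frac1K\sum_k\gamma_k,\quad \tau_j(\nu)=\int T_j(y)e^{\bar\gamma y}d\nu.$$

Note that $|a\Pi(0)|=r$. We abbreviate $\phi_{Q,k}$ to $\phi_k$.

**Lemma A.1.** *There is $K_0=K_0(\Gamma)$ such that, for $K\ge K_0$, every distribution $Q$, and every $\nu$ of total mass zero,*

$$\sum_{j=0}^K|\tau_j(\nu)|+\left|\frac{\int y\,d\nu}{a\Pi(0)}-\tau_m(\nu)\right|\le C\left\{\frac{\|\nu\|}K+\frac\Lambda r\max_k\Big|\int\phi_k\,d\nu\Big|\right\}.$$

**Proof.** Let $M=\hat Q$, $F=\hat\nu$, $R=F/M$ and $W=F'M-FM'$. Then $R(0)=0$, $R'=W/M^2$, $W(0)=\int y\,d\nu$, and $W(\gamma_k)=M(\gamma_k)\int\phi_kd\nu$. Write $W=\Pi E+W_0$, where $E$ is entire and

$$W_0(t)=\sum_k\frac{W(\gamma_k)}{\Pi'(\gamma_k)}\frac{\Pi(t)}{t-\gamma_k}.$$

Put $B=\sum_k|W(\gamma_k)/\Pi'(\gamma_k)|$. By the definition of $\Lambda$,

$$|W_0(0)|+|\Pi(0)|B\le C\Lambda\max_k\Big|\int\phi_kd\nu\Big|.$$

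It therefore suffices to prove that

$$\sum_{j\le K}|\tau_j|+|E(0)/a-\tau_m|\le C(\|\nu\|/K+B/a).\tag{A.1}$$

*Step 1: contours.* Call a segment $[w,t]$ outgoing if $|t-x|\ge|w-x|+\theta|t-w|$ for all $x\in[-\Gamma,\Gamma]$, with a fixed $\theta>0$. By convexity, a point $\zeta$ of such a segment satisfies $|\zeta-x|\le|t-x|-\theta|t-\zeta|$. Hence, if $\Pi^*$ is $\Pi$ or $\Pi/(\cdot-\gamma_k)$, and $t$ stays in a bounded set,

$$|\Pi^*(w)|\le|\Pi^*(t)|,\qquad\int_{[w,t]}|\Pi^*(\zeta)|\,|d\zeta|\le\frac CK|\Pi^*(t)|.\tag{A.2}$$

The real part of $M$ is positive on the strip $|\operatorname{Im}t|\le1$. Choose two rhombi $\mathcal C_1$ and $\mathcal C_2$, the first strictly inside the second, whose boundaries avoid the zeros of $M$. Each has vertices $\pm x_j$ and $\pm iv_j$, with $x_j\ge5\Gamma$ and $v_j>x_j(x_j+\Gamma)$.

A boundary point $t$ in the strip has $|t|\ge4\Gamma$, so $[0,t]$ is outgoing. Outside the strip, $|\zeta-x|$ increases at a rate bounded below as $\zeta$ moves along a side away from the real axis, because $v_j>x_j(x_j+\Gamma)$. Thus every boundary point is reached from 0 by at most two outgoing segments, on which $M\ne0$.

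Around each zero $z$ of $M$ inside $\mathcal C_2$, draw a rhombus $\mathcal D$ with vertices $z\pm i\delta$ and $z\pm\eta\delta$, where $\eta(x_2+\Gamma)<1$. Take $\delta$ so small that these closed rhombi are disjoint from one another, from the strip, and from the curves $\mathcal C_1,\mathcal C_2$. Let $w_{\mathcal D}$ be the vertex nearest the real axis. By the choice of $\eta$, every point of $\mathcal D$ is reached from $w_{\mathcal D}$ by at most two outgoing segments along $\mathcal D$.

Weak convergence of $Q$ implies locally uniform convergence of $M$. The same contours therefore work, with a common lower bound for $|M|$ on all the paths, on a weak neighbourhood of $Q$, with all zeros inside $\mathcal C_2$ still enclosed by the small rhombi. The distributions on $[-1,1]$ form a compact set, so finitely many systems of contours suffice. All constants below thus depend only on $\Gamma$.

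*Step 2: removing the zeros of $M$.* Let $N=\max_{\mathcal C_2}|E|$ and $\xi=N/K+B$. Integrating $R'=(\Pi E+W_0)/M^2$ and using (A.2) gives

$$|R|\le\frac{C(N+B)}K|\Pi|\ \text{ on }\mathcal C_1\cup\mathcal C_2,\qquad|R-R(w_{\mathcal D})|\le\frac{C(N+B)}K|\Pi|\ \text{ on }\mathcal D.\tag{A.3}$$

For every constant $\varrho$,

$$\frac{(F-\varrho M)'}\Pi=\frac EM+\frac{W_0}{M\Pi}+\frac{M'(R-\varrho)}\Pi.$$

Taking $\varrho=0$ shows that $G=F'/\Pi$ equals $E/M+O(\xi)$ on $\mathcal C_1\cup\mathcal C_2$. Taking $\varrho=R(w_{\mathcal D})$ shows that, on $\mathcal D$, the function $E/M$ is within $C\xi$ of a function holomorphic inside and on $\mathcal D$.

Write $G=G_++G_-$, where $G_+$ is entire and $G_-$ is rational, has poles only at the tilts, and vanishes at infinity. Apply Cauchy's formula to $E/M$ in the region inside $\mathcal C_2$ and outside the small rhombi. Each $\mathcal D$ contributes $O(\xi)$, so

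$$E(t)/M(t)=G_+(t)+O(\xi),\qquad t\in\mathcal C_1\cup\{0\}.$$

It follows that $G_-=O(\xi)$ on $\mathcal C_1$, and then on $\mathcal C_2$ by the maximum principle. Hence $|E|\le C(|G_+|+\xi)$ on $\mathcal C_2$. For large $K$ the term $N/K$ can be absorbed, and we obtain

$$N\le C\big(\max_{\mathcal C_2}|G_+|+B\big),\qquad E(0)=G_+(0)+O(N/K+B).\tag{A.4}$$

*Step 3: $\nu$ nearly annihilates weighted polynomials.* Let $\mathcal A_j$ be the set of measures that annihilate all polynomials of degree below $j$. For $\lambda\in\mathcal A_j$ with $j\ge1$, put $\mathcal I\lambda(dy)=\lambda((y,1])\,dy$. Then $\mathcal I\lambda\in\mathcal A_{j-1}$, and its transform is $\hat\lambda(z)/z$.

By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ is within $\pi/(2j)$ of a polynomial of degree below $j$ (Cheney, 1966, Chapter 4). By duality, $\|\mathcal I\lambda\|\le\pi\|\lambda\|/(2j)$. Since $m!/(m-l)!\ge(m/e)^l$,

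$$\|\mathcal I^l\lambda\|\le(5/K)^l\|\lambda\|,\qquad\lambda\in\mathcal A_m,\ l\le m.\tag{A.5}$$

Use the variable $z=t-\bar\gamma$, in which $F$ is the transform of $\nu^*=e^{\bar\gamma y}\nu$. Write

$$\Pi_1=z\Pi=z^m+\sum_{l=2}^me_lz^{m-l},$$

where the term with $l=1$ is absent because the zeros sum to zero. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives $|\Pi_1|\le CK^{m/2}$ on $|z|=\sqrt K$. Hence $|e_l|\le CK^{l/2}$.

Let $\omega(dy)=2^mm!\,T_m(y)\,dy/(\pi\sqrt{1-y^2})$. Then $\omega\in\mathcal A_m$ and $\|\omega\|\le2m/a$. Its transform is $2^mm!I_m(z)=z^m\psi(z)$, where $I_m$ is the modified Bessel function. The power series of $I_m$ gives $|\psi(z)-1|\le e^{|z|^2/(4m)}-1$.

Fix a circle $\mathcal C_3$ enclosing $\mathcal C_2$, and take $K$ so large that it lies in $|z|\le\sqrt K$. Let $H=\sum_{l=1}^mH_lz^{m-l}$ interpolate $F/\psi$ at the zeros of $\Pi_1$, with multiplicity. On and outside $\mathcal C_3$, Hermite's formula and (A.3) give

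$$\left|\frac{H(z)}{\Pi_1(z)}\right|=\left|\frac1{2\pi i}\oint_{\mathcal C_2}\frac{F(\zeta)}{\psi(\zeta)\Pi_1(\zeta)}\frac{d\zeta}{z-\zeta}\right|\le\frac{C(N+B)}{K|z|}.\tag{A.6}$$

Cauchy's estimate on $|z|=\sqrt K$ then gives $|H_l|\le C(N+B)K^{(l-3)/2}$.

The function $X=(F-H\psi)/\Pi_1$ is entire, and $F-H\psi$ is the transform of $\nu^*-\sum_lH_l\mathcal I^l\omega$. If the transform of a measure $\chi$ vanishes at a real point $z_0$, then $z\hat\chi(z)/(z-z_0)$ is the transform of $\chi+z_0e^{-z_0y}\mathcal I(e^{z_0y}\chi)$. Applying this at each zero of $\Pi_1$ produces a measure $\lambda$ with $\hat\lambda=z^mX$. Thus $\lambda\in\mathcal A_m$, and

$$\nu^*=\lambda+\sum_{l=2}^me_l\mathcal I^l\lambda+\sum_{l=1}^mH_l\mathcal I^l\omega.$$

By (A.5), the $l$th terms of the two sums have norms at most

$$C\Big(\frac5{\sqrt K}\Big)^l\|\lambda\|\qquad\text{and}\qquad C\Big(\frac5{\sqrt K}\Big)^l\frac{N+B}{a\sqrt K}.$$

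These terms lie in $\mathcal A_{m-l}$, so each contributes to at most $l$ of $\tau_0,\dots,\tau_K$. Put $\Theta=a\|\nu\|+N+B$. Summing over $l$, we get for large $K$

$$\|\lambda\|\le\frac{C\Theta}a,\qquad\|\nu^*-\lambda\|+\sum_{j\le K}|\tau_j|\le\frac{C\Theta}{aK}.\tag{A.7}$$

*Step 4: evaluating $G_+$.* The expansion $e^{zy}=I_0(z)+2\sum_{j\ge1}I_j(z)T_j(y)$ gives $\hat\lambda=2\sum_{j\ge m}I_j\int T_jd\lambda$. On $\mathcal C_3$, it follows from (A.7) that

$$X=\frac am\Big\{\int T_md\lambda+O(\|\lambda\|/K)\Big\}=\frac am\tau_m+O(\Theta/K^2).$$

With (A.6) and $\psi-1=O(1/K)$, this shows that $F=(a/m)\tau_m\Pi_1+H+Z$, where $Z$ is entire and $|Z|\le C\Theta|\Pi|/K^2$ on $\mathcal C_3$.

Return to the variable $t$. For $t$ on or inside $\mathcal C_2$,

$$G_+(t)=\frac1{2\pi i}\oint_{\mathcal C_3}\frac{F'(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-t)}.$$

The term with $\Pi_1'$ contributes $a\tau_m$. The term with $H'$ contributes zero, because $\deg H'<K$. The term with $Z'$ contributes $O(\Theta/K)$, by integration by parts and $|\Pi'/\Pi|\le CK$. Hence $G_+=a\tau_m+O(\Theta/K)$.

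Since $|\tau_m|\le e^\Gamma\|\nu\|$, the first part of (A.4) now gives $\Theta\le C(a\|\nu\|+B)$ for large $K$. The second part of (A.4) and (A.7) then give (A.1). ■

For a polynomial $g=\sum_{j\le K}g_jT_j$, let $\|g\|_2$ be its norm in $L_2(dy)$. We shall use

$$\max_j|g_j|\le\frac2\pi\int_{-1}^1\frac{|g(y)|\,dy}{\sqrt{1-y^2}}\le C\sqrt K\|g\|_2.\tag{A.8}$$

To see the second inequality, use $\|g\|_\infty\le(K+1)\|g\|_2$, which follows from the Legendre expansion, where $1-|y|<K^{-2}$. Use the Cauchy–Schwarz inequality elsewhere.

**Lemma A.2.** *Let $K$ be large and $\tau_0(\lambda)=\dots=\tau_K(\lambda)=0$. For every $Q$, there is a unique polynomial $g$ of degree at most $K$ such that $\nu=\lambda+e^{-\bar\gamma y}g(y)\,dy$ annihilates $1,\phi_1,\dots,\phi_K$. It depends continuously on $Q$, and*

$$\|g\|_2\le\frac{C\|\lambda\|}{\sqrt K},\qquad\int y\,d\nu=a\Pi(0)\Big\{\tau_m(\lambda)+O\Big(\frac{\|\lambda\|}{\sqrt K}\Big)\Big\}.$$

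**Proof.** For any solution, (A.8) and Lemma A.1 give

$$\|g\|_2^2=\sum_{j\le K}g_j\tau_j(\nu)\le CK^{-1/2}\|g\|_2(\|\lambda\|+\|g\|_2).$$

For large $K$ this proves the bound on $g$. With $\lambda=0$, it shows that the square linear system for $g$ is nonsingular, which gives existence, uniqueness and continuity. The last assertion follows from Lemma A.1. ■

**Proof of Theorem 4.1.** We use a weighted Chebyshev function of the classical Bernstein–Szegő type. Put $y=\cos\theta$ and $\vartheta=m\theta+\bar\gamma\sin\theta$. Expanding the real part of $e^{i(m-j)\theta}\exp(-\bar\gamma e^{-i\theta})$ gives, for $j=0,1,2$ and large $K$,

$$\cos(\vartheta-j\theta)=e^{\bar\gamma y}\sum_{l=0}^{m-j}\frac{(-\bar\gamma)^l}{l!}T_{m-j-l}(y)+O(1/K).\tag{A.9}$$

(i) Let $\nu$ have total mass zero. By (A.9) with $j=0$,

$$|\tau_m|\le(1+C/K)\|\nu\|+e^\Gamma\sum_{j\le K}|\tau_j|.$$

For large $K$, Lemma A.1 therefore gives

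$$\Big|\int y\,d\nu\Big|\le(1+C_1/K)\,r\|\nu\|+C_1\Lambda\max_k\Big|\int\phi_kd\nu\Big|.\tag{A.10}$$

For the finitely many remaining $K$, Lagrange's remainder formula gives

$$|W(0)-W_0(0)|\le|\Pi(0)|\max_{[-\Gamma,\Gamma]}|W^{(K)}|/K!\le2e^{2\Gamma}4^Kr\|\nu\|.$$

So (A.10) holds for all $K$ after $C_1$ is increased.

Consider the functions $v+c^\top\phi_Q+d$, where $v$ is continuous, $\|v\|_\infty\le(1+C_1/K)r$, $\|c\|_1\le C_1\Lambda$ and $d\in\mathbb R$. They form a closed convex subset of $C[-1,1]$. If the identity function were not in this set, a separating measure would have total mass zero and would violate (A.10).

(ii) Let $K$ be large, and let $y_0>\dots>y_m$ be the points at which $\vartheta=0,\pi,\dots,m\pi$. Let $\lambda$, with $\|\lambda\|=1$, put at $y_i$ a mass proportional to $e^{-\bar\gamma y_i}/\prod_{j\ne i}(y_i-y_j)$. This mass has sign $(-1)^i$. Since these are divided difference weights, $\tau_j(\lambda)=0$ for $j\le K$.

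At $y_i$ we have $\cos(\vartheta-j\theta)=(-1)^iT_j(y_i)$. Integrating (A.9) against $\lambda$ shows that $\tau_m(\lambda)=1+O(1/K)$ and that $\int T_j\,d|\lambda|=O(1/K)$ for $j=1,2$. In particular, $|\lambda|$ has variance $1/2+O(1/K)$.

For $g$ in the ball of polynomials allowed by Lemma A.2, put $\nu_g=\lambda+e^{-\bar\gamma y}g\,dy$ and $Q_g=|\nu_g|/\|\nu_g\|$. Map $g$ to the polynomial that Lemma A.2 assigns to $Q_g$. This is a continuous map of the ball into itself, so it has a fixed point by Brouwer's theorem.

At the fixed point, $\nu=\nu_g$ annihilates 1 and $\phi_Q$, where $Q=|\nu|/\|\nu\|$. Thus $P_\pm=Q\pm\nu/\|\nu\|$ are probability distributions that integrate $\phi_Q$ to zero, and so their tilted means agree. By Lemma A.2,

$$\Delta=\Big|\int y\,d\nu\Big|\Big/\|\nu\|=\{1+O(K^{-1/2})\}\,r.$$

The variance of $Q$ is $1/2+O(K^{-1/2})$.

This proves (ii) for all $K$ at least some $K_1(\Gamma)$. For smaller $K$, append $K_1-K$ further distinct tilts from $[\Gamma/2,\Gamma]$. This changes $r$ by a factor bounded away from zero, and the resulting pair also matches at the original tilts.

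(iii) Constants may now depend on $\inf q$. By duality, $\sigma(Q)$ is the maximum of $\int y\,d\nu$ over the measures $\nu$ that annihilate 1 and $\phi_Q$ and satisfy $\|d\nu/dQ\|_{L_2(Q)}\le1$.

Let $d_K$ be the minimum of $\|e^{\bar\gamma y}(T_m+g)\|_{L_2(Q)}$ over $\deg g\le K$, attained at $g^*$. Then $d_K\le e^\Gamma$ and $\|g^*\|_2\le C$. For each admissible $\nu$, (A.8) and Lemma A.1 give $|\tau_m(\nu)|\le d_K+CK^{-1/2}$. Hence $\sigma(Q)\le r(d_K+CK^{-1/2})$.

Conversely, $\lambda=d_K^{-1}e^{\bar\gamma y}(T_m+g^*)Q$ has a density of norm 1 in $L_2(Q)$. By orthogonality, $\tau_j(\lambda)=0$ for $j\le K$ and $\tau_m(\lambda)=d_K$. The correction in Lemma A.2 has a density of norm $O(K^{-1/2})$ in $L_2(Q)$. Hence $\sigma(Q)\ge r(d_K-CK^{-1/2})$.

Szegő (1975, Theorem 12.7.1) shows that, for a weight $w$ bounded away from zero, the minimum of $\int P^2w\,dy$ over monic polynomials $P$ of degree $m$ is asymptotic to

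$$\pi4^{-m}\exp\Big\{\frac1\pi\int_{-1}^1\frac{\log w(y)}{\sqrt{1-y^2}}\,dy\Big\}.$$

Along any subsequence on which $\bar\gamma\to\gamma^*$, apply this with $w=e^{2\gamma^*y}q$. The exponential factor does not change the integral, and $T_m$ has leading coefficient $2^{m-1}$. So $d_K^2$ tends to the stated limit. ■

**Proof of Theorem 4.2.** Let $\xi_i(t)=Y_i-h_{Q_{U_i}}(t)$, and define

$$Z_1(t)=\frac1n\sum_i\xi_i(t)e^{t\xi_i(t)},\qquad Z_2(t)=\frac1n\sum_i\{\xi_i(t)^2-E\xi_i(t)^2\}.$$

Both are averages of independent centred processes that are bounded together with their derivatives, because $0\le h_Q'\le1$. On $[-\Gamma,\Gamma]$ we have $\sup Z_j^2\le C\int(Z_j^2+Z_j'^2)\,dt$. Hence $E\sup Z_j^2\le C/n$.

Let $nL_k$ be the criterion in (6), and let $S_k=n^{-1}\sum_i\{Y_i-\hat h_k(U_i)\}^2$. Since $L_k''\ge e^{-2\Gamma}S_k$, the first order condition at $\hat\gamma_k$ gives

$$e^{-2\Gamma}S_k|\hat\gamma_k-\gamma_k|\le|L_k'(\gamma_k)|\le\sup|Z_1|+C\varepsilon.$$

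Also $S_k\ge v_0-\sup|Z_2|-4\varepsilon$ and $|\hat\gamma_k-\gamma_k|\le2\Gamma$. Therefore

$$v_0\max_k|\hat\gamma_k-\gamma_k|\le C(\sup|Z_1|+\sup|Z_2|+\varepsilon),$$

and the result follows. ■

**Proof of Theorem 4.3.** By Theorem 4.2 and (B2), $\hat\phi-\phi=o_p\{(nb^p)^{-1/2}\}$ uniformly. The functions $1,y,\phi_1,\dots,\phi_K$ are analytic and linearly independent, so they are linearly independent on the infinite support of $Q_u$. The kernel-weighted sample moments converge to the moments under $Q_u$. Hence $\hat c$ converges in probability to the minimizer $c^*$ in (5).

By (4), the kernel average of $\phi(Y_i,U_i)$ is $O_p\{(nb^p)^{-1/2}\}$. Thus $\hat\mu(u)$ differs by $o_p\{(nb^p)^{-1/2}\}$ from the standard kernel estimator with responses $Y_i-c^{*\top}\phi(Y_i,U_i)$. These responses are bounded and have regression function $\mu$. Their conditional variance is continuous at $u$, where it equals $\sigma^2(Q_u)$. The conclusion is the usual central limit theorem for that estimator (Bierens, 1987). ■

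**Proof of Theorem 4.4.** Since $r\le e^{\Gamma/2}$, the choice of $J$ gives

$$r^2J^p/n\asymp\rho_n,\qquad J^p\le Cn,\qquad r^2J^{2s+p}\le Cn,\tag{A.11}$$

and $J^{-2s}\le\rho_n$ when $r\ge n^{-s/p}$.

*Upper bounds.* Condition on the first half of the data. Let $\delta$ be $\varepsilon$ plus the largest error in the estimated tilts, so that $\delta=0$ in part (i). Then $\|\hat\phi-\phi\|_\infty\le C\delta$. The coefficients from Theorem 4.1(i) are feasible in (8), so $\hat\rho(u)\le\bar\rho=C(r+\Lambda\delta)$.

The constructed responses lie in $\hat d(U_i)\pm\hat\rho(U_i)$. Their regression function $\mu^*$ lies in the same intervals, and their conditional variance is at most $\bar\rho^2$. By (4), $|\mu^*-\mu|\le C\Lambda\delta$. Truncation cannot increase the distance to $\mu^*(u)$, and it ensures that $|\tilde\mu-\mu|\le C(r+\Lambda\delta)$. Together with Theorem 4.2, this settles the case $r\le n^{-s/p}$.

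For larger $r$, fix a cube and rescale the monomials to the unit cube. By (C1), the Gram matrix divided by $nJ^{-p}$ has an expectation whose eigenvalues are bounded below, and its entries have variance $O(J^p/n)$. By Chebyshev's inequality, its smallest eigenvalue is bounded below except with probability $O(J^p/n)$. The exceptional event contributes $O(\bar\rho^2J^p/n)$ to the mean squared error.

On the cube, $\mu^*$ is within $C(J^{-s}+\Lambda\delta)$ of a Taylor polynomial of $\mu$. Off the exceptional event, the least squares fit therefore contributes a squared bias of $O(J^{-2s}+\Lambda^2\delta^2)$ and a variance of $O(\bar\rho^2J^p/n)$. By (A.11), the total is $O(\rho_n+\Lambda^2\delta^2)$. Taking expectations and applying Theorem 4.2 proves the upper bounds.

*Lower bounds.* Let $U$ be uniform and $\hat h_k=h_k$. Take $P_\pm$ from Theorem 4.1(ii), so that $\Delta\asymp r$. Let $\varphi$ be a nonzero smooth function supported inside the unit cube, with $0\le\varphi\le1$. For signs $\omega_j=\pm1$ indexed by $j\in\{0,\dots,J-1\}^p$, put

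$$\psi_\omega(u)=\theta\sum_j\omega_j\varphi(Ju-j),\qquad Q_u=\frac{1+\psi_\omega(u)}2P_++\frac{1-\psi_\omega(u)}2P_-,$$

where $\theta=c_2(J^p/n)^{1/2}$ and $c_2$ is a small constant.

All mixtures of $P_+$ and $P_-$ have the same tilted means, so the external functions do not depend on $\omega$. The internal regression function is a constant plus or minus $\Delta\psi_\omega$. By (A.11), $\theta\le1/2$ and $\Delta\theta J^s\le Cc_2$, so (C2) holds when $c_2$ is small. Condition (A3) holds because $Q_u\ge(P_++P_-)/4$, which gives variance at least $1/5$.

Even if the mixture component of each observation were revealed, changing one sign would give a Kullback–Leibler divergence of at most $Cn\theta^2J^{-p}=Cc_2^2$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) now bounds the risk below by $C^{-1}\Delta^2\theta^2\asymp\rho_n$. This applies to both $\mathcal R_n^0$ and $\mathcal R_n$.

For the remaining term in (ii), let $t=\min(n^{-1/2},\min_k|\gamma_k|/K)/2$. Compare two models in which $Y=\pm1$ is independent of $U$. The first has mean 0 and tilts $\gamma_k$. The second has mean $\tanh t$ and tilts $\gamma_k-t$.

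Both models have $h_k=\tanh\gamma_k$. The shift increases $r$ and $\Lambda$ by a factor of at most $\{1+1/(2K)\}^K<2$, so both belong to the class. The divergence between the internal samples is at most $nt^2/2$. Le Cam's two-point bound gives $\mathcal R_n\ge C^{-1}t^2$. ■

**Proof of Corollary 4.1.** In (i), $r=\{g/(2K)\}^K$ and $\Lambda=2^K-1$, so the two bounds in Theorem 4.4(ii) have the same order.

In (ii), the separation and the inequality $j!(K-j)!\ge2^{-K}K!$ give $C^{-K}\le\prod_k|\gamma_k|\le C^K$ and $\Lambda\le C^K$, where $C$ depends on $c_1$ and $\Gamma$. Since $K=o(\log n)$, we have $r=n^{-\alpha+o(1)}$ and $\Lambda=n^{o(1)}$. Also $\min_k\gamma_k^2/K^2\ge1/n$ for large $n$. Substituting in Theorem 4.4(ii) gives the limit. ■
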